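# SEPARABLE NORMALITY DOES NOT RULE OUT CLOCKWORK: DETERMINISTIC LATENTS THAT PASS THE GAUSSIAN PATH TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

T-SIGReg prescribes the law $\mathcal N(0,R\otimes I_d)$ for $h+1$ consecutive latents of a world model and tests it along separable directions $q\otimes v$. Under that law every frame contains fresh randomness, so a perfect predictor must read the actions. We ask whether the test enforces this, and prove that it does not. At the published horizon $h=3$, a linear two-frame recurrence passes every separable test exactly. At any horizon, a stationary passing latent can live on affine pieces of dimension at most $d+h$, whereas the target has dimension $(h+1)d$. The least such dimension is exactly the least target dimension of a nonsingular bilinear map on $\mathbb R^{h+1}\times\mathbb R^d$. This follows from a general theorem: a continuous density can be moved onto countably many translates of a subspace $W$, keeping its projections along an algebraic cone $V$, if and only if $V\cap W^\perp=\{0\}$. Finally, a passing latent can obey $z_{t+1}=F(z_t)$ with $F$ measurable whenever $d\ge 2h+2$, and with $F$ continuously differentiable if and only if $h=1$ and $d$ is even.

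## 1 INTRODUCTION

A world model whose latent ignores the actions gives a planner nothing to work with. Anonymous (2026) points out that the LeWM objective (Maes et al., 2026) has such a minimiser, a latent frozen along each episode. Their regulariser, T-SIGReg, removes it by prescribing a Gaussian law for a whole window. They prove that testing all directions recovers that law. The designs they recommend test only separable directions, for which they recover the marginals and the symmetric parts of the cross-covariances.

This leaves a question about the purpose of the method. The latent can no longer stand still, but can it run by itself? A latent that followed a fixed rule and passed the test would again put both training terms at zero without using an action.

We call such a latent a **clockwork**. Our results hold for every positive definite temporal profile.

- **The recurrence.** For even $d$, a linear clockwork with $c$ frames of context passes exactly when $h\le 2c-1$. The published setting falls to two frames (§3).
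- **The dimension.** We determine the least dimension of affine pieces that can carry a passing latent. It is at most $d+h$, and two frames then suffice for every $h<d$. The theorem behind this applies to any algebraic set of directions (§4).
- **The single frame.** Smooth one-frame clockworks are excluded as soon as $h\ge2$. Measurable ones exist whenever $d\ge 2h+2$ (§5).

## 2 Related work

Anonymous (2026, Appendix A.7) observes that a separable sketch misses the antisymmetric part of each cross-covariance. Our linear result measures how much rank that blind spot can remove. The nonlinear results go beyond second moments, and one of them settles the case their Table 1 leaves open. The underlying test is SIGReg (Balestriero & LeCun, 2025). Wang & Gao (2026) test consecutive pairs along unrestricted directions, so our constructions do not apply to their criterion.

The closest mathematics concerns restricted Cramér–Wold theorems. Directions that lie in no projective hypersurface determine a law satisfying Carleman's condition, and this is sharp (Bélisle et al., 1997; Cuesta-Albertos et al., 2007). Cholaquidis (2026) gives stability rates on the determining side. On the other side, Manjunath & Parthasarathy (2011) construct non-Gaussian analytic densities with Gaussian projections along the zeros of a given homogeneous polynomial. It is therefore known that separable tests do not force joint normality. But a window with a density is never deterministic. We keep the prescribed projections while making the law singular, and determine which families of parallel flats can carry it.

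Several of our tools are borrowed. The iteration in §4 is modelled on Poincaré's balayage. The smooth obstruction in §5 uses a polynomial Jacobian, as Milnor (1978) does for the hairy ball theorem. The measurable construction follows the Baire-category form of convex integration (De Lellis & Székelyhidi, 2009), with potentials supplied by the operators of John (1938). Deterministic couplings are known to be dense when only the marginals are fixed (Vitale, 1990). Here a continuum of joint projections must also stay exact.

## 3 The null of the separable test

### 3.1 Setup

Fix $h\ge1$ and put $n=h+1$. Let $R=(\kappa_{|s-t|})_{s,t=0}^h$ be positive definite with $\kappa_0=1$. A *latent* is a strictly stationary process $(z_t)_{t\in\mathbb Z}$ in $\mathbb R^d$. Stationarity matters because training windows overlap. The latent **passes** if

$$\sum_{t=0}^h q_tz_t\sim\mathcal N\big(0,(q^\top Rq)\,I_d\big)\qquad\text{for every }q\in\mathbb R^n. \tag{1}$$

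By continuity and Cramér–Wold in $\mathbb R^d$, this says that the population Epps–Pulley criterion vanishes under the uniform separable design. It then vanishes under every separable design and on every frequency grid.

**Definition 1** (clockwork). A latent is a *$c$-frame clockwork* if $z_{t+c}=G(z_t,\dots,z_{t+c-1})$ almost surely for a Borel map $G$, its *rule*.

The target law admits no clockwork with $c\le h$. Under it, Gaussian regression gives every $G$ a squared error of at least $d\,\lambda_{\min}(R)$. Table 1 shows what (1) admits.

Table 1: Passing clockworks. The number $n\#d\le d+h$ is defined in §4.2. Piecewise affine rules may have countably many pieces. For $d=1$, condition (1) is the target law itself.

| rule | frames | exists if | impossible if |
|---|---|---|---|
| linear | $c$ | $d$ even, $h\le 2c-1$ | $h\ge 2c$ |
| piecewise affine | $c$ | $cd>n\#d$ | $cd<n\#d$ |
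| $C^1$ | 1 | $d$ even, $h=1$ | otherwise |
| Borel | 1 | $d\ge 2h+2$ | $d=1$ |

### 3.2 Two oscillators pass the four-frame test

> **Theorem 1** (the test protects half the rank). *The window covariance of a passing latent has rank at least $d\lceil n/2\rceil$. For even $d$, this rank is attained by a Gaussian clockwork with a linear rule and $\lceil n/2\rceil$ frames. Hence, for even $d$, a passing linear $c$-frame clockwork exists if and only if $h\le 2c-1$.*

The lower bound uses filters that are symmetric in time, and the construction is Gauss quadrature (Appendix A.2).

For example, take $h=3$, $d=192$ and $\kappa_\ell=\rho^\ell$. Identify $\mathbb R^{192}$ with $\mathbb C^{96}$, draw independent $\zeta_1,\zeta_2\sim\mathcal N(0,I_{192})$ once per episode, and set

$$z_t=\sqrt w\,e^{it\theta_1}\zeta_1+\sqrt{1-w}\,e^{it\theta_2}\zeta_2,\qquad \cos\theta_{1,2}=\frac{\rho\pm\sqrt{\rho^2+8}}4,$$

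where $w\cos\theta_1+(1-w)\cos\theta_2=\rho$. At $\rho=0.9$ this gives $w\approx0.955$. The latent passes, and it is predicted without error by

$$z_{t+2}=(e^{i\theta_1}+e^{i\theta_2})\,z_{t+1}-e^{i(\theta_1+\theta_2)}z_t.$$

A fifth frame in the window would exclude every linear rule of this length. The next section shows how little a longer window does against nonlinear ones.

## 4 How thin can a passing latent be?

### 4.1 Sweeping a density onto flats

An *algebraic cone* $V$ in a Euclidean space $E$ is the common zero set of finitely many real homogeneous polynomials of positive degree. Write $P\sim_VQ$ if two finite signed measures have equal Fourier transforms on $V$. Equivalently, their projections along every $a\in V$ agree. A *flat* is an affine subspace.

> **Theorem 2** (sweeping). *Let $V\subset E$ be an algebraic cone, $W$ a proper subspace and $f$ a continuous probability density. There is a probability measure $P\sim_V f$ concentrated on countably many translates $x_i+W$ if and only if $V\cap W^\perp=\{0\}$.*
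>
> *In that case $P$ can be taken to have a density on each translate. The points $x_i$ can be chosen successively, each avoiding any Lebesgue-null set that depends on the earlier ones.*

Necessity is immediate, because the projection of $P$ along a nonzero $a\in W^\perp$ is discrete.

For sufficiency, we show that a smooth bump on $W$ has the same projections along $V$ as a compactly supported continuous function on $E$. That function may change sign. Subtracting copies of it from $f$ nevertheless removes a fixed fraction of the mass and leaves a nonnegative continuous remainder, so the step can be repeated (Appendix A.3).

### 4.2 The least dimension

A bilinear map $B:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ is *nonsingular* if $B(q,v)\ne0$ whenever $q,v\ne0$. The least possible $m$ is written $n\#d$ (Shapiro, 2000). Multiplication of polynomials shows that $n\#d\le n+d-1=d+h$.

> **Theorem 3** (the dimension the test enforces). *Let $m=n\#d$.*
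>
> *(i) The window of a passing latent gives mass zero to every flat of dimension less than $m$.*
>
> *(ii) For every $c$ with $cd>m$, there is a passing $c$-frame clockwork with a piecewise affine rule. It is periodic, and the law of its whole path is concentrated on countably many flats of dimension $m$.*

The proof is in Appendix A.4. Each added frame raises the dimension of the target by $d$, but raises the bound $d+h$ by only one. Two frames therefore suffice for every $h<d$. Conversely, a piecewise affine $c$-frame rule confines the window to flats of dimension at most $cd$, so part (i) requires $cd\ge m$.

No set of positive mass can have Hausdorff dimension below $d$, since $z_0$ has a density. Whether a smooth piece can reach this floor is a topological question. Write $d=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, and let $\varrho(d)=8a+2^b$ be the Radon–Hurwitz number.

**Proposition 1** (when one frame's dimension is enough). *Some passing window gives positive mass to a $d$-dimensional $C^1$ submanifold if and only if $h<\varrho(d)$.*

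The proof is in Appendix A.5. Since $\varrho(192)=12$, the least dimension in the published setting is exactly 192, out of 768. It stays 192 for all $h\le11$.

### 4.3 What other designs leave free

Anonymous (2026, Proposition 5(ii)) leaves open whether the marginal law can fail, with its covariance intact, when a design samples no coordinate vector $e_t$. It can even be singular.

**Corollary 1** (the marginal can be singular). *Let $d\ge2$, and let $\mu$ be a finitely supported temporal design with no atom at any $\pm e_t$. There is a latent at which the separable criterion under $\mu$ vanishes, while each $z_t$ is concentrated on countably many hyperplanes.*

The proof is in Appendix A.4. If the matrices $qq^\top$ of the atoms span the symmetric matrices, then $\operatorname{Cov}(z_t)=I_d$ still holds by their Proposition 3(ii). Their optimal design $\mu^\star$ is such a design.

Theorem 2 also gives a dichotomy for an arbitrary design on windows. If no nonzero homogeneous polynomial vanishes on its support, the criterion determines the Gaussian target (Cuesta-Albertos et al., 2007). If such a polynomial $p$ exists, choose $a$ with $p(a)\ne0$ and take $W=a^\perp$. The criterion then vanishes at a window law carried by countably many parallel hyperplanes. In particular, sketches of any fixed rank below $\min(n,d)$ cannot force the window to have a density.

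## 5 Is one frame enough?

The published objective is written with a predictor $\mathrm{pred}(z_t,a_t)$. For a single frame, the answer depends on the regularity of the rule.

> **Theorem 4** (smooth rules are rigid). *A passing one-frame clockwork with rule $F\in C^1(\mathbb R^d,\mathbb R^d)$ exists if and only if $h=1$ and $d$ is even.*

Smoothness turns the distributional condition (1) into the pointwise identity

$$\Big\|\sum_{t=0}^h q_tF^t(x)\Big\|^2=(q^\top Rq)\,\|x\|^2, \tag{2}$$

where $F^t$ is the $t$-th iterate. Linearising at the origin then gives a matrix identity with no solution for $h\ge2$ (Appendix A.6). This is a guarantee in favour of T-SIGReg, but it does not survive without regularity.

> **Theorem 5** (measurable rules are not rigid). *If $d\ge2h+2$, there is a Borel map $F$ preserving $\mathcal N(0,I_d)$ whose orbits $z_{t+1}=F(z_t)$ form a periodic passing latent.*

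Along such an orbit, each scalar series $\langle v,z_t\rangle$ has exactly the prescribed Gaussian law on every window, although the first frame determines all the others.

The proof separates possible trajectories through the same region of $z_0$, two at a time. It assigns them to alternating thin slabs. The slab normal is orthogonal to their differences at the $2h$ neighbouring times, so the test is almost blind to the exchange. A small correction makes it exactly blind (Appendix A.7).

## 6 Conclusion and Limitations

The Gaussian path law forces a perfect predictor to use information beyond the past latents. Its separable test does not. Changing the temporal design cannot help, because our clockworks pass all such designs at once. Giving any positive weight to full-sphere directions restores the target as the only zero.

These results concern exact zeros of the population loss as a function of the latent law, which is also the setting of the original frozen example. We do not show that training finds them, or that an encoder can realise them in a given environment. The rules in Theorems 3 and 5 need not be continuous, whereas the rule in Theorem 1 is linear and explicit. If prediction is also scored at positions with fewer than $c$ frames of context, a $c$-frame clockwork need not make those terms vanish.

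Three cases remain open: the exact linear threshold for odd $d$, Lipschitz one-frame rules, and measurable one-frame rules for general $2\le d\le2h+1$.

## A Statements and proofs

### A.1 From a window to a cycle

A positive definite Toeplitz matrix has a stationary autoregressive extension (Burg's theorem; Cover & Thomas, 2006). Thus

$$\kappa_\ell=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(\ell\theta)\,s(\theta)\,d\theta,\qquad 0\le \ell\le h,$$

for a smooth, even, strictly positive $s$. Use this formula to define $\kappa_\ell$ for all $\ell$.

For odd $N$, let $\tilde R$ be the circulant matrix on $\mathbb Z_N$ with entry $\kappa_\ell$ at cyclic distance $\ell$. Its eigenvalues are values of a Fourier partial sum of $s$, so it is positive definite for large $N$ (compare Dembo et al., 1989). Fix such a prime $N>2h$, larger also than the context length $c$ under discussion.

Let $E_N=(\mathbb R^d)^{\mathbb Z_N}$, with shift $(SZ)_t=z_{t+1}$, and let $f_0$ be the density of $\mathcal N(0,\tilde R\otimes I_d)$. Let $V_N$ consist of all $q\otimes v$ with $q$ supported on $n$ cyclically consecutive indices. For each choice of indices, this set is defined by the vanishing of the other rows and of all $2\times2$ minors. The finite union $V_N$ is therefore an algebraic cone.

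Both $f_0$ and $V_N$ are shift-invariant. If $P\sim_{V_N}f_0$ is a probability measure, then applying a uniform random shift and extending periodically gives a passing latent.

### A.2 Proof of Theorem 1

*Lower bound.* Put $C_\ell=\mathbb E[z_\ell z_0^\top]$. Taking covariances in (1) gives $C_\ell+C_{-\ell}=2\kappa_\ell I_d$ for $0\le\ell\le h$. Let $k=\lfloor h/2\rfloor$ and $y_j=z_{k+j}+z_{k-j}$ for $0\le j\le k$. By stationarity,

$$\mathbb E[y_iy_j^\top]=C_{i-j}+C_{j-i}+C_{i+j}+C_{-i-j}=2(\kappa_{|i-j|}+\kappa_{i+j})I_d.$$

This equals their covariance under the target. That covariance is nonsingular, because the $k+1$ filters are linearly independent. So the window covariance has rank at least $(k+1)d=d\lceil n/2\rceil$. A linear $c$-frame rule gives rank at most $cd$, which forces $h\le2c-1$.

*Construction.* Let $d$ be even and $h\le2c-1$. Apply $c$-point Gauss quadrature to the image of $s(\theta)d\theta/2\pi$ under $\cos$. It has positive weights $w_j$ and nodes $\cos\theta_j$, and is exact through degree $2c-1$. Since $\cos\ell\theta$ is a polynomial of degree $\ell$ in $\cos\theta$, we have $\kappa_\ell=\sum_jw_j\cos\ell\theta_j$ for $\ell\le h$.

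Identify $\mathbb R^d$ with $\mathbb C^{d/2}$ and set $z_t=\sum_j\sqrt{w_j}\,e^{it\theta_j}\zeta_j$, with independent $\zeta_j\sim\mathcal N(0,I_d)$. Rotation invariance of the $\zeta_j$ gives stationarity. The vector $\sum_tq_tz_t$ is centred Gaussian with covariance

$$\sum_jw_j\Big|\sum_tq_te^{it\theta_j}\Big|^2I_d=(q^\top Rq)I_d.$$

Finally, $\prod_j(S-e^{i\theta_j})$ annihilates the sequence, which gives a linear $c$-frame rule. Taking $c=\lceil n/2\rceil$ attains the rank bound. ■

### A.3 Proof of Theorem 2

Assume $V\cap W^\perp=\{0\}$. Let $\sigma$ be a probability measure on $W$ with density $\phi\in C_c^\infty(W)$.

**Lemma 1** (a continuous substitute for a flat bump). *There is a real $g\in C_c(E)$ with $g\sim_V\sigma$. In particular, $\int g=1$.*

*Proof.* Square the polynomials defining $V$, multiply them by powers of $\|\xi\|^2$ to equalise the degrees, and add. This gives a homogeneous polynomial $p$, of degree $k$ say, with zero set $V$.

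Write $\xi=(\xi',\xi'')\in W\oplus W^\perp$. By hypothesis, $p_0(\xi'')=p(0,\xi'')$ vanishes only at zero, so it is the symbol of an elliptic operator on $W^\perp$. Such an operator has a parametrix that is smooth away from the origin (Hörmander, 1983, Theorem 7.1.22). Cutting it off gives a compactly supported distribution $e$ with

$$p_0\hat e=1-\hat\omega,\qquad \omega\in C_c^\infty(W^\perp).$$

Since $\hat e$ is continuous and $\hat\omega$ is bounded, $|\hat e(\xi'')|\le C(1+\|\xi''\|)^{-k}$. Define

$$\tau(\xi)=1-p(\xi)\hat e(\xi'')=\hat\omega(\xi'')-\big(p(\xi)-p_0(\xi'')\big)\hat e(\xi'').$$

The first expression shows that $\tau=1$ on $V$, and that $\tau$ is the transform of a compactly supported distribution. The polynomial $p-p_0$ has degree at most $k-1$ in $\xi''$, so the second expression gives

$$|\tau(\xi)|\le C'(1+\|\xi'\|)^k(1+\|\xi''\|)^{-1}.$$

Put $\hat g(\xi)=\hat\phi(\xi')\,\tau(\xi)^{1+\dim W^\perp}$. Then $g$ is a convolution of compactly supported distributions, so it has compact support. Its transform is integrable because $\hat\phi$ decays rapidly, so $g$ is continuous. On $V$ we have $\hat g=\hat\sigma$. Taking the real part of $g$ preserves this, since $V=-V$ and $\sigma$ is real. □

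The relation $\sim_V$ is preserved by common translations and dilations. We may therefore assume that $g$ is supported inside the open unit cube centred at zero. Put $K=\max g$ and $D=\dim E$.

Let $u\ge0$ be continuous with $0<\int u<\infty$. Choose finitely many disjoint open cubes of a common side $r$, with centres $x_i$, on which the infima $m_i$ of $u$ satisfy $\sum_im_ir^D\ge\frac12\int u$. Set

$$u'=u-\sum_i\frac{m_i}K\,g\Big(\frac{\cdot-x_i}r\Big).$$

Then $u'$ is continuous and nonnegative, and $\int u'\le(1-\frac1{2K})\int u$. By Lemma 1,

$$u\sim_V u'+\sum_i\frac{m_ir^D}K\,\sigma_i,$$

where $\sigma_i$ is the image of $\sigma$ under $x\mapsto x_i+rx$. Each $x_i$ may be moved within a small open set while its copy of $g$ stays inside the original cube. It can thus avoid any given null set.

Iterate, starting from $u=f$. The masses of the remainders tend to zero, so their Fourier transforms tend to zero uniformly. The positive measures extracted along the way sum to the required $P$. ■

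### A.4 Proofs of Theorem 3 and Corollary 1

*Part (i).* Suppose the window gives positive mass to $x+W'$. If a nonzero $q\otimes v$ were orthogonal to $W'$, its sketch would have an atom, contradicting (1). Orthogonal projection of $q\otimes v$ onto $W'$ is therefore a nonsingular bilinear map. Hence $\dim W'\ge m$.

*Part (ii): the subspace.* Take a nonsingular $B:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$. Choose vectors $u_t\in\mathbb R^n$, for $t\in\mathbb Z_N$, any $n$ of which are independent. Define $A_t\in\mathbb R^{d\times m}$ by $A_t^\top v=B(u_t,v)$. Then

$$\sum_tq_tA_t^\top v\ne0\qquad\text{for every nonzero }q\otimes v\in V_N.$$

By compactness, this persists under small perturbations of the $A_t$. Since $cd\ge m$, a generic small perturbation also makes every stack of $c$ consecutive $A_t$ injective.

Set $W=\{(A_tx)_t:x\in\mathbb R^m\}$. It has dimension $m$ and satisfies $V_N\cap W^\perp=\{0\}$. Each map $\pi_sZ=(z_s,\dots,z_{s+c-1})$ is injective on it. Theorem 2 gives $P\sim_{V_N}f_0$ on flats $x_i+W$.

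*Distinct contexts.* We choose the $x_i$ so that the $m$-dimensional flats $L_{i,s}=\pi_s(x_i+W)\subset\mathbb R^{cd}$ are all distinct. It suffices that

$$\pi_sx_i\notin L_{j,s'}\quad(j<i),\qquad\qquad(\pi_s-\pi_{s'})x_i\notin\pi_{s'}W\quad(s\ne s').$$

The map $\pi_s$ is onto. So is $\pi_s-\pi_{s'}$: as $N$ is prime, the pairs $\{s+j,s'+j\}$ for $0\le j<c$ are fewer than $N$ edges of an $N$-cycle. They form a forest, along which differences can be prescribed freely. Because $m<cd$, the displayed conditions exclude only a null set of $x_i$.

*The rule.* Apply a uniform random shift $s$, as in A.1. Given $(i,s)$, the context $(z_0,\dots,z_{c-1})$ has a density on $L_{i,s}$. Every other flat of the countable family meets $L_{i,s}$ in lower dimension or not at all. So the context almost surely identifies $(i,s)$. By injectivity it then determines the whole path, and in particular $z_c$, through an affine map. ■

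*Corollary 1.* Pad the atoms of $\mu$ with zeros to length $N$. Let $V$ be the union of the subspaces $q\otimes\mathbb R^d$ over their cyclic shifts $q$. This finite union is an algebraic cone.

Choose pairwise non-parallel $v_t\in\mathbb R^d$ and let $W^\perp=\operatorname{span}\{e_t\otimes v_t:t\in\mathbb Z_N\}$. A rank-one element of $W^\perp$ has only one nonzero row, whereas a nonzero element of $V$ has at least two. Theorem 2 therefore gives $P\sim_Vf_0$ under which every $\langle v_t,z_t\rangle$ is discrete. A uniform random shift finishes the proof. ■

### A.5 Proof of Proposition 1

We use the Hurwitz–Radon construction and the theorem of Adams (1962) in the following form: $n\#d=d$ if and only if $n\le\varrho(d)$. Sufficiency then follows from Theorem 3.

Conversely, let $\Phi=(\Phi_0,\dots,\Phi_h)$ be a $C^1$ parametrisation, on an open subset of $\mathbb R^d$, of a piece with positive mass. Pull the window law on that piece back to a measure $\nu$. It is absolutely continuous, since $\Phi_0$ maps null sets to null sets and $z_0$ has a density. By Lebesgue differentiation, there are a point $x$ and $\varepsilon>0$ with $\nu(B(x,r))\ge\varepsilon r^d$ for all small $r$.

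Suppose $\sum_tq_tD\Phi_t(x)$ is singular for some $q\ne0$. The image of $B(x,r)$ under $\sum_tq_t\Phi_t$ then has volume $o(r^d)$. Yet $\sum_tq_tz_t$ lies in that image with probability at least $\varepsilon r^d$, contradicting the bounded density in (1). Hence $(q,v)\mapsto\sum_tq_tD\Phi_t(x)v$ is nonsingular, and $n\#d=d$. ■

### A.6 Proof of Theorem 4

Existence is the case $c=1$ of Theorem 1. For the converse, let $\gamma=\mathcal N(0,I_d)$, with density $\varphi$. Fix $q$ with $q^\top Rq=1$ and $e_0^\top Rq=0$, and put

$$Y=\sum_tq_tF^t,\qquad T_\theta(x)=x\cos\theta+Y(x)\sin\theta.$$

By (1), $Y$ and every $T_\theta$ preserve $\gamma$.

*The Jacobian identity.* Let $B$ be a closed ball inside $\{\|x\|\le a\}$. For small $\theta$, the map $T_\theta$ is injective with positive Jacobian on $\{\|x\|\le a+4\}$, and $T_\theta B\subset\{\|x\|\le a+1\}$. Any $x\notin B$ that maps into $T_\theta B$ thus has $\|x\|>a+4$. For small $\theta$ this forces $|\theta|\,\|Y(x)\|\ge1$. Therefore

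$$0\le\gamma(T_\theta B)-\gamma(B)\le\gamma\{\|Y\|\ge1/|\theta|\}=O(|\theta|^j)\qquad\text{for every }j.$$

For small $\theta$ we also have $\gamma(T_\theta B)=\int_B\varphi(T_\theta x)\det DT_\theta(x)\,dx$. This integral is real-analytic in $\theta$ on all of $\mathbb R$. It agrees with $\gamma(B)$ to infinite order at zero, so it equals $\gamma(B)$ identically. As $B$ was arbitrary,

$$\det DT_\theta(x)=\exp\tfrac12\big(\|T_\theta x\|^2-\|x\|^2\big)\qquad\text{for all }x,\theta.$$

*Both sides are constant in $\theta$.* Fix $x$. The left side and the exponent are Laurent polynomials in $e^{i\theta}$, so the identity extends to $\mathbb C\setminus\{0\}$. A Laurent polynomial with no zero there is a monomial, and a monomial that is real on the unit circle is constant. Hence $\|T_\theta x\|=\|x\|$. Every unit vector for the form $R$ can be written as $e_0\cos\theta+q\sin\theta$ with $q$ as above. This proves (2).

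*Linearisation.* Equation (2) gives $F(0)=0$. Put $A=DF(0)$, replace $x$ by $rx$ in (2), divide by $r^2$ and let $r\to0$. This gives $\|\sum_tq_tA^tx\|^2=(q^\top Rq)\|x\|^2$. Thus $p(A)$ is invertible for every nonzero real polynomial $p$ of degree at most $h$.

But an irreducible real factor $p$ of the characteristic polynomial makes $p(A)$ singular. Such a factor has degree at most two, and one of degree one exists when $d$ is odd. So $h=1$ and $d$ is even. ■

### A.7 Proof of Theorem 5

Write $\sim$ for $\sim_{V_N}$. Let $\mathcal X_0$ be the set of shift-invariant, continuous, strictly positive probability densities $f\sim f_0$ on $E_N$. Let $\mathcal X$ be its closure in the Prokhorov metric. This is a nonempty complete metric space, and each of its elements is shift-invariant and equivalent to $f_0$ under $\sim$. Define

$$\mathcal D(P)=\inf_F\ \mathbb E_P\min\{1,\|z_1-F(z_0)\|\}.$$

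By Lusin's theorem, the infimum is the same over Borel and over continuous $F$. So $\mathcal D$ is upper semicontinuous.

**Lemma 2** (nearly deterministic laws are dense). *Let $d\ge2h+2$, $f\in\mathcal X_0$ and $\varepsilon>0$. There is $f'\in\mathcal X_0$ within distance $\varepsilon$ of $f$ such that $\mathcal D(f')\le3\varepsilon$.*

Given the lemma, each set $\{\mathcal D<1/j\}$ is open and dense in $\mathcal X$. Baire's theorem gives $P\in\mathcal X$ with $\mathcal D(P)=0$. Under $P$, the frame $z_1$ is a limit in probability of functions of $z_0$, so $z_1=F(z_0)$ almost surely for a Borel $F$. Shift invariance then proves Theorem 5.

*Proof of Lemma 2.*

**Step 1: cells.** Consider the open cubes $Q_\alpha\subset E_N$ of side $\delta$ with centres $\alpha=(\alpha_t)\in(\delta\mathbb Z^d)^{\mathbb Z_N}$. Paths with a repeated frame form a closed null set. For sufficiently small $\delta<\varepsilon/\sqrt{Nd}$, we can therefore choose a finite shift-invariant set $\mathcal A$ of centres, each with pairwise distinct entries, such that $\sum_{\alpha\in\mathcal A}\delta^{Nd}\inf_{Q_\alpha}f>1-\varepsilon$.

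Take a smooth probability density $b\le(1+\eta)\delta^{-d}$ with compact support in $(-\delta/2,\delta/2)^d$. Put

$$p_\alpha=(1+\eta)^{-N-1}\delta^{Nd}\inf_{Q_\alpha}f,\qquad g_\alpha=b(\cdot-\alpha_0),$$

with $\eta>0$ small enough that $\sum p_\alpha>1-\varepsilon$. Then

$$f(Z)=\sum_{\alpha\in\mathcal A}p_\alpha\prod_{t\in\mathbb Z_N}g_{S^t\alpha}(z_t)+r(Z), \tag{3}$$

where $r$ is continuous, strictly positive and shift-invariant, with $\int r<\varepsilon$. We will change $r$ and the $g_\alpha$ while keeping these properties. Each $g_\alpha$ will remain a smooth probability density with compact support in its original cube.

**Step 2: directions.** A *pair* is a set $\{\alpha,\beta\}$ of distinct elements of $\mathcal A$ with $\alpha_0=\beta_0$. Its *overlap* is $\int\min(p_\alpha g_\alpha,p_\beta g_\beta)$. Let $J$ be the number of pairs. We process them one at a time, bringing each overlap strictly below $\varepsilon/J$ and keeping it there.

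Call $t\ne0$ *near* if its cyclic distance from zero is at most $h$. For each pair, choose a unit vector $k$ orthogonal to $\alpha_t-\beta_t$ for all $2h$ near times. The available subspace has dimension at least two, so different pairs can be given non-parallel directions. We maintain the following invariant.

(∗) Along the direction of every unprocessed pair, each $g_\alpha$ has the same one-dimensional projection as $b(\cdot-\alpha_0)$.

**Step 3: the exchange.** Let $\{\alpha,\beta\}$ be the current pair and $k$ its direction. Put $u=p_\alpha g_\alpha$ and $w=p_\beta g_\beta$. For $x\in\Omega=\{u>0,\,w>0\}$ and $s\in\mathbb R/\mathbb Z$, define

$$\theta_0(x,s)=\begin{cases}w(x),&0\le s<u(x)/(u(x)+w(x)),\\-u(x),&\text{otherwise.}\end{cases}$$

This has mean zero in $s$, and $\min(u+\theta_0,w-\theta_0)=0$. Mollifying in $s$ makes it smooth in both variables. Multiply the result by a cutoff $\chi\in C_c^\infty(\Omega)$ with $0\le\chi<1$, and call the product $\theta$.

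Then $\theta$ has mean zero in $s$, and $u+\theta$ and $w-\theta$ are bounded away from zero on $\operatorname{supp}\chi$. By dominated convergence, the mollifier and cutoff can be chosen so that

$$\iint\min(u+\theta,w-\theta)\,ds\,dx<\varepsilon/J. \tag{4}$$

Let $k_1,\dots,k_M$ be the directions of the later pairs. Choose $l_j\perp k_j$ with $l_j\cdot k=1$. Taking successive mean-zero antiderivatives in $s$ gives a smooth periodic $\Theta$ with $\partial_s^{M+1}\Theta=\theta$. For large $\lambda$, put

$$\Psi=\lambda^{-M-1}\partial_{l_1}\cdots\partial_{l_M}\big[\Theta(x,\lambda k\cdot x)\big],\qquad\psi=\partial_k\Psi.$$

Both are supported in $\operatorname{supp}\chi$. The chain rule gives, uniformly in $x$,

$$\psi(x)=\theta(x,\lambda k\cdot x)+O(\lambda^{-1}),\qquad\partial_l\Psi=O(\lambda^{-1})\quad\text{for fixed }l\perp k. \tag{5}$$

Replace $u$ by $u+\psi$ and $w$ by $w-\psi$. For large $\lambda$ these are nonnegative, and their integrals are unchanged. Since $\psi$ is a derivative along $l_j\perp k_j$ of a compactly supported function, its projection along $k_j$ is zero. Thus (∗) persists.

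By periodic averaging, the new overlap of $\{\alpha,\beta\}$ tends to the left side of (4) as $\lambda\to\infty$. Any other overlap involves at most one of the two changed functions. Its limit is at most its old value, by Jensen's inequality, because the minimum is concave and $\theta$ has mean zero. So for large $\lambda$ all processed overlaps are strictly below $\varepsilon/J$.

**Step 4: the exact correction.** The entries of each centre are distinct and $\alpha_0=\beta_0$. Hence no product in (3) contains more than one changed factor. The change in the sum is therefore the sum of the $N$ cyclic shifts of $\psi(z_0)H$, where

$$H=\prod_{t\ne0}g_{S^t\alpha}(z_t)-\prod_{t\ne0}g_{S^t\beta}(z_t).$$

Each difference $g_{S^t\alpha}-g_{S^t\beta}$ has integral zero, so it is a sum of directional derivatives of functions in $C_c^\infty$. For near $t$, it has integral zero on every hyperplane orthogonal to $k$, by (∗) and $k\cdot\alpha_t=k\cdot\beta_t$. Integrating within those hyperplanes lets us take all the directions orthogonal to $k$. Telescoping the two products gives a finite sum

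$$H=\sum_{t\ne0}\sum_l(l\cdot\nabla_t)U_{t,l}.$$

Here $\nabla_t$ is the gradient in $z_t$, each $U_{t,l}$ is smooth with compact support in $(z_s)_{s\ne0}$, and $l\perp k$ whenever $t$ is near.

If $t$ is not near, then $\psi\,(l\cdot\nabla_t)U_{t,l}=(k\cdot\nabla_0)(l\cdot\nabla_t)(\Psi U_{t,l})$. The symbol of this operator at $q\otimes v\in V_N$ contains the factor $q_0q_t=0$, so the term is $\sim0$.

If $t$ is near, use the operator

$$(k\cdot\nabla_0)(l\cdot\nabla_t)-(l\cdot\nabla_0)(k\cdot\nabla_t),$$

whose symbol vanishes at every $q\otimes v$. Applying it to $\Psi U_{t,l}$ shows that

$$\psi\,(l\cdot\nabla_t)U_{t,l}\ \sim\ (\partial_l\Psi)\,(k\cdot\nabla_t)U_{t,l}.$$

By (5), it follows that $\psi H\sim e_\lambda$, where $e_\lambda$ is smooth, uniformly $O(\lambda^{-1})$, and supported in a compact set independent of $\lambda$. Its integral is zero, as is that of $\psi H$.

Subtract the $N$ cyclic shifts of $e_\lambda$ from $r$. For large $\lambda$ the remainder stays strictly positive, and its integral is unchanged. The new density has the form (3) and belongs to $\mathcal X_0$.

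**Step 5: decoding.** Let $f'$ be the density after all pairs have been processed. Both $f$ and $f'$ give mass at least $p_\alpha$ to each $Q_\alpha$. They can therefore be coupled to lie in the same cell with probability greater than $1-\varepsilon$, which gives the distance bound.

Given $z_0$, choose $\hat\alpha$ to maximise $p_\alpha g_\alpha(z_0)$, and set $F(z_0)=\hat\alpha_1$. Under the sum in (3), the mass on which $\hat\alpha$ is the wrong cell is

$$\int\Big(\sum_\alpha p_\alpha g_\alpha-\max_\alpha p_\alpha g_\alpha\Big).$$

This is at most the sum of the overlaps, hence at most $\varepsilon$. The remainder has mass below $\varepsilon$. When the cell is right, $\|z_1-F(z_0)\|\le\delta\sqrt d<\varepsilon$. Thus $\mathcal D(f')\le3\varepsilon$. ■
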